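\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\kl}{\mathrm{kl}}

\title{\LARGE\bf Risk-Averse Multi-Armed Bandits with a Known Confounder Distribution: The Computational Price of Going Beyond Causal Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far transfer learning by causal bounds can be improved in risk-averse multi-armed bandits. As in the model of Shen, Dunn and Zavlanos, a learner knows an expert's action-reward distribution and the distribution of a $d$-valued unobserved confounder. It then plays $K$ arms for $n$ rounds under the Conditional Value at Risk at level $\alpha$. We first show that causal bounds, even sharp ones, can miss nearly all the value of these data. We give an algorithm with regret $\tilde O(\sqrt{Kn/\alpha})$ in every environment compatible with our constructed data, and environments in which its regret is at most $1$. In these environments, every method that derives the same worst-case guarantee from per-arm bounds has regret $\tilde\Omega(\sqrt{Kn/\alpha})$, the rate of learning with no data. We then show that this improvement is intractable. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the same lower bound holds for every polynomial-time learner, even after unlimited offline processing of the data. So does the no-data Lai--Robbins bound, with its exact constant. Finally, our algorithm takes time $(Kn)^{O(d)}$, and under the randomized Exponential Time Hypothesis the exponent cannot be reduced to $o(d)$.
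\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB), an agent repeatedly chooses among $K$ arms whose reward distributions it must learn as it plays. When rare bad outcomes matter, as in health interventions, arms are often ranked by their Conditional Value at Risk (CVaR) at a level $\alpha$ \cite{ru}. The cost of learning from scratch is well understood. The minimax regret over $n$ rounds is $\sqrt{Kn/\alpha}$ up to logarithmic factors \cite{wks}, and the instance-dependent regret follows a law of Lai--Robbins type \cite{lr,baudry}.

Records left by an expert may reduce this cost. If the expert acted on a context that was not recorded, that context is an unobserved confounder (UC), and the records only bound the effect of each arm \cite{manski,tp}. Li and Pearl \cite{lp} showed that these causal bounds tighten when the marginal distribution of the UC is known.

Zhang and Bareinboim \cite{zb} used causal bounds to discard arms and to clip Upper Confidence Bound (UCB) indices; see also \cite{sharma}. Shen, Dunn and Zavlanos \cite{sdz} brought this approach to CVaR bandits with a known UC distribution. They solve mixed-integer programs offline to obtain one interval per arm, and then run an inexpensive clipped UCB algorithm. More recently, Gong, You and Zhang \cite{gyz} approximate the sharp intervals under general constraints, including a known UC marginal, and report optimal gap-dependent and minimax regret for the resulting risk-neutral algorithm. In all of these MAB methods, the data reach the learner as a separate constraint on each arm.

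Constraints that couple arms are the subject of structured bandits \cite{gl}. They can make bounded regret possible \cite{lm}, and convex structures can be exploited efficiently \cite{vpg}. In linear bandits, confounded data yield linear constraints of this kind \cite{tenn}. Computational hardness is known for specially constructed function classes \cite{bpds} and for certain robust bandits \cite{kp}.

In this work, we show that a known UC distribution couples the arms in a way that is both very valuable and very hard to use. The expert's action probabilities sum to one in each context, so the arms compete for the contexts that could explain their biases. Online samples of some arms can therefore rule out others. Deciding whether they do amounts to bin packing. Specifically, we construct one explicit data table for each size, and a family of environments compatible with it, with the following properties.
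\begin{enumerate}
\item Most arms are slightly suboptimal. An algorithm that recomputes the causal bounds online pulls these arms at most once in total, in expectation. Its regret is $\mathrm{poly}(K)\ln n$ with binary rewards and any fixed $\alpha\in(0,1]$. With three reward values and $\alpha\le4/5$, its regret is at most $1$ (Theorem \ref{thm:easy}).
\item Any learner whose guarantee rests on per-arm constraints must explore these arms as if it had no data (Theorem \ref{thm:box}).
\item Under standard complexity assumptions, so must any polynomial-time learner, even with unlimited preprocessing, and any learner that runs in time $(Kn)^{o(d)}$ when the UC has $d$ values (Theorem \ref{thm:comp}). Time $(Kn)^{O(d)}$ suffices (Theorem \ref{thm:dp}).
\end{enumerate}

To our knowledge, this is the first gap between statistically and computationally achievable regret for transfer from confounded data. The closest works are \cite{sdz,gyz}. Compared to them, we show that sharper intervals or better indices cannot yield instance-optimal regret over the environments compatible with the data, and that no offline program followed by an efficient online rule can do so either. Compared to \cite{bpds,kp}, our hardness arises in an existing transfer model with explicitly listed arms, where near-minimax regret is easy to attain. Our algorithm uses the joint confidence sets of \cite{lm}, the clipping of \cite{zb,sdz} and a Bernstein bonus in the spirit of \cite{wks}. The idea of proving hardness under preprocessing with one universal instance per size is due to Bruck and Naor \cite{bn}. The main new ingredient is the construction in Section \ref{sec:table}.

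Section \ref{sec:prob} sets up the problem. Section \ref{sec:method} presents the algorithm and the construction. Section \ref{sec:regret} proves the upper and lower regret bounds. Section \ref{sec:ex} works through a two-arm example, and Section \ref{sec:conc} concludes.

\section{Problem Definition}\label{sec:prob}

The context $C$ takes $d$ values with probabilities $w_c>0$. The arms are $[K]=\{1,\dots,K\}$, and rewards lie in a known set $\mathcal Y\subset[0,1]$ of finite size $s$. A \emph{model} consists of an expert policy $\pi(x|c)$ and reward distributions $r(y|x,c)$. It determines
\begin{align}
P(x,y)&=\sum_c w_c\,\pi(x|c)\,r(y|x,c),\label{eq:obs}\\
Q_x(y)&=\sum_c w_c\,r(y|x,c).\label{eq:do}
\end{align}
Here $P$ describes the expert's records, and $Q_x(y)=P(y|do(x))$ is the distribution that the learner samples by pulling arm $x$. We call $Q=(Q_x)_{x\in[K]}$ the \emph{environment}. As in \cite[Theorem 1]{sdz}, the learner is given the \emph{table} $D=(w,P)$ exactly. We assume $P(x)>0$ for all $x$. By \eqref{eq:obs} and \eqref{eq:do},
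\begin{equation}\label{eq:ratio}
P(x,y)\le Q_x(y)\max_c\pi(x|c).
\end{equation}

Let $F_x$ be the cumulative distribution function of $Q_x$. For $\alpha\in(0,1]$, the CVaR of arm $x$ is
\begin{align}
\mu_x(Q)&=\max_{\nu\in\mathcal Y}\Big\{\nu-\tfrac1\alpha\mathbb E_{Y\sim Q_x}(\nu-Y)^+\Big\}\label{eq:cvar1}\\
&=\int_0^1\big(1-F_x(y)/\alpha\big)^+dy.\label{eq:cvar2}
\end{align}
Thus $\mu_x\le(1-Q_x(0)/\alpha)^+$, with equality if the rewards of $x$ lie in $\{0,1\}$. We call reward $0$ a \emph{failure} and reward $1$ a \emph{success}. Let $\mu^*=\max_x\mu_x$ and $\Delta_x=\mu^*-\mu_x$, and let $T_x(n)$ count the pulls of $x$. The CVaR regret is $R_n=\sum_x\Delta_x\mathbb E[T_x(n)]$.

Let $\Theta(D)$ be the set of environments of models that satisfy \eqref{eq:obs}. The sharp causal bounds of arm $x$ are the extreme values of $\mu_x$ on $\Theta(D)$. Let $\Theta^\times(D)\supseteq\Theta(D)$ be the product of the $K$ projections of $\Theta(D)$ onto single arms. Every valid per-arm bound holds throughout $\Theta^\times(D)$. Hence so does every regret guarantee that assumes only such bounds, such as \cite[Theorem 3]{sdz}.

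The distinction between the two sets comes from knowing $w$. If the UC is unrestricted, taking $C=X$ realizes every $Q$ with $Q_x(y)\ge P(x,y)$ for all $x,y$, and the compatible set is a product.

As usual, an instance-dependent lower bound must exclude learners that simply guess the best arm. A learner is \emph{$(B,\gamma)$-safe} on a set of environments if $R_n\le B$ in each of them in which one arm's CVaR exceeds all others by at least $\gamma$. A worst-case regret bound $B$ implies this for every $\gamma$.

\begin{problem}
How much smaller can the regret of a learner that is safe on $\Theta(D)$ be than that of every learner that is safe on $\Theta^\times(D)$? How much computation does the improvement require?
\end{problem}

\section{Transfer Learning with Coupled Arms}\label{sec:method}

We first define causal bounds that take online samples into account and show how to compute them. We then use them in a bandit algorithm. Last, we construct the table behind our lower bounds.

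\subsection{Local Causal Bound Optimization}

Fix a set $S\subseteq[K]$ of \emph{probe} arms. The \emph{local causal bound} of arm $x$ is
\begin{align*}
h_x(Q,\eta)=\sup\{\mu_x(Q'):\ &Q'\in\Theta(D),\\
&\|Q'_z-Q_z\|_\infty\le\eta\ \ \forall z\in S\},
\end{align*}
with $\sup\emptyset=0$. It depends on $Q$ only through the probes. For $S=\emptyset$ it is the sharp upper causal bound.

\begin{theorem}\label{thm:dp}
Suppose the entries of $D$ are multiples of $1/M$ for an integer $M$, the other inputs are rational, and $\eta\ge1/n$. Given $\hat Q$, one can compute numbers $\hat h_x$ with
\begin{equation}\label{eq:oracle}
h_x(\hat Q,\eta)\le\hat h_x\le h_x(\hat Q,2\eta)+1/n
\end{equation}
in time $(Mn/\alpha)^{O(d)}$ times a polynomial in the input size.
\end{theorem}

\begin{proof}
Let $\lambda=\alpha/n\le\eta$ and $G=M\lceil dM/\lambda\rceil$. A \emph{grid model} is a model satisfying \eqref{eq:obs} in which all $b_{xc}=w_c\pi(x|c)$ are multiples of $1/G$.

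Take any model satisfying \eqref{eq:obs}. The row and column sums of $b$ are multiples of $1/G$. By integrality of network flows, each entry can be rounded up or down to a multiple of $1/G$ without changing these sums. Call the result $b'$, and let $P'(x,y)=\sum_cb'_{xc}r(y|x,c)$.

Zero entries stay zero, so $P(x,y)=0$ implies $P'(x,y)=0$. Otherwise $P(x,y)\ge1/M$, and $P'(x,y)\le P(x,y)+d/G\le(1+\lambda)P(x,y)$. Therefore
\[
\sigma_x(y)=\frac{P(x,y)-(1-\lambda)P'(x,y)}{\lambda P(x)}
\]
is a probability distribution. The matrix $b'$ and the rewards $r'(y|x,c)=(1-\lambda)r(y|x,c)+\lambda\sigma_x(y)$ form a grid model. Its environment is $(1-\lambda)Q+\lambda\sigma$. Thus probabilities move by at most $\lambda$, and by \eqref{eq:cvar2} each CVaR moves by at most $1/n$.

Let $g_x$ be the largest $\mu_x$ among grid models within $2\eta$ of $\hat Q$ on $S$, or $0$ if there are none. By the above, $\hat h_x=g_x+1/n$ satisfies \eqref{eq:oracle}.

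It remains to compute $g_x$. Each arm has at most $(G+1)^d$ candidate rows of $b$. Once its row is fixed, the constraints on its reward distributions are linear. So one linear program decides whether the row is admissible. For arm $x$, by \eqref{eq:cvar1}, another $s$ linear programs give the largest CVaR for that row. The rows interact only through their sum, which must equal $w$. Dynamic programming over partial sums of rows finds $g_x$ in $O(K(G+1)^{2d})$ steps. Since $d\le M$, the time bound follows.
\end{proof}

\subsection{Local Causal Bound Constrained MAB}

Algorithm \ref{alg} samples the probes, computes the local bounds once, and then runs clipped UCB. In it, $T_x$ is the current number of pulls of $x$, and $\hat\mu_x$ is the CVaR of its empirical distribution. The algorithm stops after $n$ pulls in total.

\begin{algorithm}[h]
\caption{Local causal bound constrained CVaR-UCB}\label{alg}
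\begin{algorithmic}[1]
\REQUIRE Table $D$, level $\alpha$, horizon $n$, probes $S$, accuracy $\eta\ge1/n$.
\STATE Set $L=\lceil\ln(4sKn^2)\rceil$ and $m=\lceil L/(2\eta^2)\rceil$.
\STATE Pull each probe $m$ times, and let $\hat Q$ collect the empirical distributions.
\STATE Compute $\hat h_x$ satisfying \eqref{eq:oracle} for every arm.
\FOR{each remaining round}
\STATE Set $U_x=\min\{\hat h_x,\ \hat\mu_x+\sqrt{3L/(\alpha T_x)}\}$, or $U_x=\hat h_x$ if $T_x=0$.
\STATE Pull an arm with the largest $U_x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A Table That Encodes Bin Packing}\label{sec:table}

By \eqref{eq:ratio}, the ratio $P(x,1)/Q_x(1)$ is a share of the expert's choices that arm $x$ must receive in some single context. These ratios act as item sizes, and the contexts act as bins. The sizes depend on $Q$, so one table can host every packing instance.

Fix integers $k\ge2$ and $V\ge3$, and set
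\begin{gather*}
K=16kV,\qquad u=\frac{\alpha}{4K},\qquad W=1-ku,\\
\theta=\alpha/2,\qquad q_0=W\theta.
\end{gather*}
Note that $W>0.99$. The table $D_{k,V}$ has binary rewards and $d=k+1$ contexts. Context $0$ has probability $W$, and the \emph{rare} contexts $1,\dots,k$ have probability $u$ each. Every arm has $P(x)=1/K$. There are four kinds of arms:
\begin{itemize}
\item one \emph{leader}, with $P(Y=0|x)=\theta(1-u)$;
\item $kV$ \emph{item arms}, with $P(x,1)=u/V$;
\item \emph{split arms} $z_1,\dots,z_{V-1}$, with $P(z_a,1)=(a+\frac12)u/V$;
\item the remaining arms, called \emph{rivals}, with $P(Y=0|x)=\theta$.
\end{itemize}
The probes $S$ are the item and split arms. There are at most $K/8$ probes and at least $7K/8$ rivals.

An \emph{instance} is a list $I=(a;a_1,\dots,a_N)$ of integers with
\[
1\le a<V,\qquad 1\le a_i\le V,\qquad a+1+\sum_ia_i=kV.
\]
A list of sizes is \emph{packable} if it fits into $k$ bins of capacity $V$. We call $I$ \emph{mergeable} if $(a+1,a_1,\dots,a_N)$ is packable. We call $I$ \emph{rigid} if $(a,1,a_1,\dots,a_N)$ is packable but $I$ is not mergeable. Both kinds exist for every $k$ and $V$. The all-ones instance is mergeable, and $(1;V-1,V-1,V,\dots,V)$, with $k-2$ copies of $V$, is rigid.

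Fix $0<\gamma\le\Delta\le u/4$. The environment $Q^I$ is defined by
\begin{align*}
Q_x(0)&=q_0-\alpha\Delta&&\text{for the leader},\\
Q_x(0)&=q_0&&\text{for each rival},\\
Q_x(1)&=u/a_i&&\text{for the $i$th item arm, } i\le N,\\
Q_x(1)&=3u/2&&\text{for }x=z_a,\\
Q_x(1)&=P(Y=1|x)&&\text{for the other, \emph{unused}, probes}.
\end{align*}
The leader is the unique best arm, with $\mu^*=1-W/2+\Delta$, and each rival has gap $\Delta$. Each probe has CVaR at most its mean, which is at most $Ku=\alpha/4$. Its gap is therefore at least $1/4$.

For a rival $j$, let $Q^{I,j}$ equal $Q^I$ except that
\[
Q_j(0)=q_0-\alpha(\Delta+\gamma).
\]
In $Q^{I,j}$, arm $j$ exceeds every other arm by at least $\gamma$.

\begin{lemma}\label{lem:comp}
(i) If $I$ is rigid, then $Q^I\in\Theta(D_{k,V})$.
(ii) If $I$ is mergeable, then $Q^{I,j}\in\Theta(D_{k,V})$ for every rival $j$.
\end{lemma}

\begin{proof}
Fix the relevant packing and identify its bins with the rare contexts. Every bin is exactly full. We specify $\pi$ on the rare contexts, where unspecified entries are zero. Each of these contexts will have total $1$, and each arm will have total at most $1$ over them. We then set
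\[
\pi(x|0)=\frac1W\Big(\frac1K-u\sum_{c\ge1}\pi(x|c)\Big).
\]
These numbers are nonnegative, sum to one, and give $P(x)=1/K$.

Item arm $i\le N$ has $\pi=a_i/V$ in its bin. It succeeds with probability $1/a_i$ there and never elsewhere. This gives $P(x,1)=u/V$ and $Q_x(1)=u/a_i$. An unused probe succeeds with probability $P(Y=1|x)$ in every context.

The leader and the rivals, apart from $j$ in case (ii), fail with probability $P(Y=0|x)$ in context $0$. In the rare contexts these rivals never fail, and the leader fails with probability $(W\theta u-\alpha\Delta)/(ku)\in[0,1]$. This gives the required $P$ and $Q$ for these arms.

(i) The sizes $a$ and $1$ lie in different bins $c_1$ and $c_2$, since $I$ is not mergeable. Set $\pi(z_a|c_1)=a/V$ and $\pi(z_a|c_2)=1/V$. Let $z_a$ succeed with probability $1$ in $c_1$, $\frac12$ in $c_2$ and $0$ elsewhere. Then $P(z_a,1)=(a+\frac12)u/V$ and $Q_{z_a}(1)=3u/2$.

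(ii) Let $c_1$ be the bin of $a+1$, and let $c_2$ be any other bin. Set $\pi(z_a|c_1)=(a+\frac12)/V$, and use the success probabilities of case (i). Again $P(z_a,1)$ and $Q_{z_a}(1)$ are as required. Give the rest of the bin to $j$, so that $\pi(j|c_1)=1/(2V)$. Then
\[
\beta:=P(C=c_1|j)=\frac{Ku}{2V}=8ku=\frac{\alpha}{8V}.
\]
For $t\in[0,1]$, let $j$ fail with probability $t$ in $c_1$, with probability $(\theta-\beta t)/(1-\beta)\in[0,1]$ in context $0$, and never elsewhere. For every $t$ we have $P(Y=0|j)=\theta$, and
\[
Q_j(0)=ut+W\,\frac{\theta-\beta t}{1-\beta}.
\]
At $t=\theta$ this is at least $q_0$. At $t=1$ it is at most $q_0+u-W\beta(1-\theta)\le q_0-3u$, because $\beta\ge16u$. Since $\alpha(\Delta+\gamma)\le u/2$, some $t$ gives the required value.
\end{proof}

The next lemma is the key step. In a rigid instance, approximate knowledge of the probes gives an exact bound on every rival. The accuracy needed does not depend on $\Delta$.

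\begin{lemma}\label{lem:rigid}
Let $I$ be rigid. Suppose $Q'\in\Theta(D_{k,V})$ satisfies $Q'_x(1)\le Q^I_x(1)+3\alpha/K^4$ for all probes $x$. Then $Q'_j(0)\ge q_0$ for every rival $j$.
\end{lemma}

\begin{proof}
Let $(\pi,r)$ be a model for $Q'$, and put $\xi=K^{-2}$ and $z=z_a$. Since $K\ge32V$ and $N<kV$,
\[
3\alpha/K^4\le u\xi/V,\qquad(2N+2)\xi\le1/K.
\]
Also $\pi(x|0)\le P(x)/W\le2/K$ for every arm. So any context in which $\pi(x|c)>2/K$ is rare.

\emph{Step 1: the item arms form a packing.} For the $i$th item arm, $i\le N$, we have $Q'_i(1)\le(1+\xi)u/a_i$. By \eqref{eq:ratio}, some context $c(i)$ satisfies
\begin{equation}\label{eq:item}
\pi(i|c(i))\ge a_i/V-\xi.
\end{equation}
This exceeds $2/K$, so $c(i)$ is rare. For a rare $c$, let $A_c=\sum_{i:c(i)=c}a_i$. Then
\[
A_c/V-N\xi\le1-\pi(z|c).
\]
Since $A_c$ is an integer and $N\xi<1/V$, it follows that $A_c\le V$. If some $A_c$ were at most $V-a-1$, then $I$ would be mergeable. Hence $A_c\ge V-a$ for every rare $c$, and so
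\begin{equation}\label{eq:cap}
\pi(z|c)\le a/V+N\xi.
\end{equation}

\emph{Step 2: the split arm needs a second bin.} Let $e_1\ge e_2$ be the two largest values of $\pi(z|c)$, attained at distinct contexts $c_1$ and $c_2$. We have $Q'_z(1)\le(\frac32+\xi)u\le2u$. So \eqref{eq:ratio} gives $e_1\ge3/(4V)>2/K$, and $c_1$ is rare. By \eqref{eq:obs} and \eqref{eq:do},
\begin{align*}
(a+\tfrac12)u/V&\le(e_1-e_2)u+e_2Q'_z(1)\\
&\le u\,(e_1+e_2/2+\xi).
\end{align*}
Thus $2e_1+e_2\ge(2a+1)/V-2\xi$. Applying \eqref{eq:cap} to $e_1$ yields
\begin{align}
e_2&\ge1/V-(2N+2)\xi>2/K,\nonumber\\
e_1+e_2&\ge(a+1)/V-(N+2)\xi.\label{eq:split}
\end{align}
In particular, $c_2$ is rare as well.

\emph{Step 3: no room is left for the rivals.} Adding \eqref{eq:item} over $i\le N$ to \eqref{eq:split} gives
\[
\sum_{c\ge1}\sum_{x\in S}\pi(x|c)\ge k-(2N+2)\xi\ge k-1/K.
\]
The same sum over all arms equals $k$. Hence $\pi(j|c)\le1/K$ for every rival $j$ and rare $c$. Write $\rho_c=r(0|j,c)$. Since $W\pi(j|0)\le1/K$, equation \eqref{eq:obs} gives
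\[
\frac\theta K=P(j,0)\le\frac1K\Big(\rho_0+u\sum_{c\ge1}\rho_c\Big).
\]
Multiplying by $KW$ and using $W\le1$, we obtain $q_0\le W\rho_0+u\sum_{c\ge1}\rho_c=Q'_j(0)$.
\end{proof}

For $\alpha\le4/5$ we also use a \emph{three-valued variant}. Take $\mathcal Y=\{0,\mu^*,1\}$, and relabel reward $0$ of every probe as $\mu^*$, both in the table and in the environments. Each probe has $Q_x(1)\le\alpha/4\le1-\alpha$, so its CVaR is now exactly $\mu^*$. The probes become optimal arms, and they carry the instance in an upper tail that CVaR ignores.

Both lemmas remain true for this variant. The models of Lemma \ref{lem:comp} are simply relabeled. The proof of Lemma \ref{lem:rigid} uses only the event $Y=1$ for probes and the event $Y=0$ for rivals. Arm $j$ still leads by $\gamma$ in $Q^{I,j}$. Unless stated otherwise, the results below cover both variants.

\section{Regret Analysis}\label{sec:regret}

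\subsection{Upper Bounds}

The first result holds for every table. It has the form of \cite[Theorem 3]{sdz}, with the local bound in place of the offline one.

\begin{theorem}\label{thm:ucb}
Let $Q\in\Theta(D)$. With probability at least $1-1/n$, Algorithm \ref{alg} pulls every suboptimal arm $x$, after step 2, at most
\[
\begin{cases}
0&\text{times if }h_x(Q,3\eta)<\mu^*-1/n,\\
1+12L/(\alpha\Delta_x^2)&\text{times otherwise.}
\end{cases}
\]
Consequently, in every $Q\in\Theta(D)$,
\begin{equation}\label{eq:worst}
R_n\le1+K(m+1)+7\sqrt{KLn/\alpha}.
\end{equation}
The algorithm is also $(B,\gamma)$-safe on $\Theta(D)$ whenever
\begin{equation}\label{eq:safe}
B\ge1+K(m+1)+12KL/(\alpha\gamma).
\end{equation}
\end{theorem}

\begin{proof}
Fix an arm with distribution function $F$, a sample size $t\le n$ and $y\in\mathcal Y$. Let $\hat F$ be the empirical distribution function of the arm's first $t$ rewards, and let $\delta=\sqrt{3\alpha L/t}$. We claim that
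\[
|\min\{\hat F(y),\alpha\}-\min\{F(y),\alpha\}|\le\delta
\]
except with probability $2e^{-L}$. This is trivial if $\delta\ge\alpha$, so let $\delta<\alpha$. If $F(y)\le\alpha$, Bernstein's inequality bounds the exceptional probability by $2\exp(-t\delta^2/(2\alpha+2\delta/3))\le2e^{-L}$. If $F(y)>\alpha$, then $t\hat F(y)$ stochastically dominates a $\mathrm{Bin}(t,\alpha)$ variable, and the same bound applies to the event $\hat F(y)<\alpha-\delta$.

Now apply \eqref{eq:cvar2}, Hoeffding's inequality for step 2, and a union bound. Except with probability $4sKne^{-L}\le1/n$, we have $\|\hat Q_z-Q_z\|_\infty\le\eta$ for all $z\in S$, and
\[
|\hat\mu_x-\mu_x|\le\sqrt{3L/(\alpha T_x)}
\]
for all sampled arms in all rounds. On this event, \eqref{eq:oracle} gives
\[
\mu_x\le\hat h_x\le h_x(Q,3\eta)+1/n.
\]
An optimal arm therefore always has index at least $\mu^*$. So $x$ can be pulled only if $\hat h_x\ge\mu^*$ and $T_x\le12L/(\alpha\Delta_x^2)$. This proves the first claim.

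The exceptional event adds at most $1$ to the regret, which gives \eqref{eq:safe}. For \eqref{eq:worst}, arms with gap at most $\epsilon$ contribute at most $n\epsilon$, and the others at most $K(m+1)+12KL/(\alpha\epsilon)$. Take $\epsilon=\sqrt{12KL/(\alpha n)}$.
\end{proof}

On $D_{k,V}$ we always run Algorithm \ref{alg} with the probes of Section \ref{sec:table} and $\eta=\alpha/K^4$.

\begin{theorem}\label{thm:easy}
Let $I$ be rigid and $n>\max\{1/\Delta,1/\eta\}$. In $Q^I$, the expected total number of pulls of rivals by Algorithm \ref{alg} is at most $1$. Its regret satisfies $R_n\le K^9L/\alpha^2$ for the binary table and $R_n\le1$ for the three-valued one.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:comp}(i), Theorem \ref{thm:ucb} applies. By Lemma \ref{lem:rigid}, every rival has
\[
h_j(Q^I,3\eta)\le1-q_0/\alpha=\mu^*-\Delta<\mu^*-1/n.
\]
So with probability at least $1-1/n$ no rival is ever pulled. In the three-valued variant all other arms are optimal. In the binary variant the probes have gaps at least $1/4$, so $R_n\le1+\frac K8(m+1+48L/\alpha)\le K^9L/\alpha^2$.
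\end{proof}

\subsection{Lower Bounds}

Let $\kl$ denote the relative entropy of Bernoulli distributions. For $B>0$, define
\begin{align*}
\kappa&=\kl\big(q_0,\ q_0-\alpha(\Delta+\gamma)\big),\\
\Lambda&=\min\Big\{\frac B\gamma,\ \frac1\kappa\ln\frac{n\gamma}{8B}\Big\}.
\end{align*}
The next lemma is the standard change of measure. It treats $Q^I$ only as a bandit, and does not require it to be compatible with the table.

\begin{lemma}\label{lem:change}
Let $I$ be any instance and $j$ a rival. A learner with regret at most $B$ in $Q^{I,j}$ has $\mathbb E[T_j(n)]\ge\Lambda$ in $Q^I$.
\end{lemma}

\begin{proof}
Let $\tau=\mathbb E[T_j(n)]$ in $Q^I$. We may assume $\tau\le B/\gamma$. Let $E=\{T_j(n)>n/2\}$. By Markov's inequality, $E$ has probability at most $2B/(n\gamma)$ in $Q^I$. In $Q^{I,j}$ every arm other than $j$ has gap at least $\gamma$, so $E^c$ has probability at most $2B/(n\gamma)$ there.

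The relative entropy between the laws of the two histories equals $\tau\kappa$ \cite[Lemma 15.1]{ls}. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls} states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. Hence $4B/(n\gamma)\ge\frac12e^{-\tau\kappa}$, which is the claim.
\end{proof}

The first lower bound is unconditional. It applies even to a learner that knows the exact set of possible reward distributions of each arm.

\begin{theorem}\label{thm:box}
Suppose a learner is $(B,\gamma)$-safe on $\Theta^\times(D_{k,V})$. Then $\mathbb E[T_j(n)]\ge\Lambda$ in $Q^I$ for every rigid $I$ and every rival $j$.
\end{theorem}

\begin{proof}
Outside arm $j$, the environment $Q^{I,j}$ agrees with $Q^I$. On arm $j$ it agrees with $Q^{I',j}$, where $I'$ is the all-ones instance. Both of these lie in $\Theta(D_{k,V})$ by Lemma \ref{lem:comp}. Thus $Q^{I,j}\in\Theta^\times(D_{k,V})$, and Lemma \ref{lem:change} applies.
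\end{proof}

We now turn to learners that may use the table in any way, and need only be safe on $\Theta(D_{k,V})$. Fix a rational $\alpha$. A \emph{schedule} specifies rational $n,B,\Delta,\gamma$ as functions of $K$, computable in time $K^{O(1)}$, with $n\le K^{O(1)}$ and $0<\gamma\le\Delta\le u/4$ for large $K$. The polynomial bounding $n$ may have any degree.

A learner is a randomized algorithm, and its running time is the total over all $n$ rounds, maximized over reward sequences. A learner \emph{with preprocessing} also receives a string of length $(Kn)^{O(1)}$ that is an arbitrary function of the table, $\alpha$ and the schedule. This string can hold the results of offline programs of any difficulty.

We use two facts about deciding whether $N$ integers fit into $k$ bins of capacity $V$. First, the problem is NP-hard with all numbers in unary \cite{gj}. Second, under the Exponential Time Hypothesis (ETH) it cannot be solved in time $2^{o(N)}V^{o(k)}$, where $k$ is an arbitrarily large constant \cite[Theorem 1.1]{bdw}. The second fact is proved by a reduction from 3-SAT. It therefore extends to bounded-error algorithms under \emph{randomized ETH}, which says that 3-SAT has no bounded-error algorithm that is subexponential in the number of variables.

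\begin{theorem}\label{thm:comp}
Fix a schedule and a learner that is $(B,\gamma)$-safe on $\Theta(D_{k,V})$ whenever $K$ is large. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] its running time is $(Kn)^{O(1)}$, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$;
\item[(b)] its running time is $(Kn)^{O(1)}$ with preprocessing, and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$;
\item[(c)] its running time is $(Kn)^{o(d)}$, and randomized ETH holds.
\end{enumerate}
Then for infinitely many $(k,V)$ there is a rigid $I$ such that, in $Q^I$, the average of $\mathbb E[T_j(n)]$ over the rivals is at least $\Lambda-1$.
\end{theorem}

\begin{proof}
For any instance $I$, let $\tau(I)\in[0,n]$ denote this average in $Q^I$. Suppose the conclusion fails. Then for all large $K$,
\begin{equation}\label{eq:gap}
\begin{aligned}
I\text{ rigid}&\ \Longrightarrow\ \tau(I)<\Lambda-1,\\
I\text{ mergeable}&\ \Longrightarrow\ \tau(I)\ge\Lambda.
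\end{aligned}
\end{equation}
The second line follows from Lemma \ref{lem:comp}(ii), safety and Lemma \ref{lem:change}.

We use \eqref{eq:gap} to solve bin packing. Inputs with $k=1$, $V\le2$ or bounded $K$ are solved directly. We may assume that all sizes lie in $[V]$, that their sum is at most $kV$, and that $k$ is at most the number of items. Add items of size $1$ until the sum is $kV$. This does not change the answer.

The padded list can be built from $kV$ items of size $1$ in fewer than $kV$ steps, each of which merges an item of some size $a<V$ with another item of size $1$. Step $t$ defines an instance $I_t=(a;a_1,\dots,a_N)$, where the $a_i$ are the items that the step leaves untouched. If the final list is packable, so is every earlier list, and every $I_t$ is mergeable. Otherwise, since the initial list is packable, the first step that produces an unpackable list gives a rigid $I_t$.

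Hence in the packable case $\tau(I_t)\ge\Lambda$ for all $t$, and in the other case $\tau(I_t)<\Lambda-1$ for some $t$.

The environment $Q^{I_t}$ is given explicitly by the sizes, so it can be simulated without knowing any packing. By Hoeffding's inequality, $O(n^2\ln K)$ runs of the learner for each $t$ estimate all the $\tau(I_t)$ within $1/4$, with probability at least $0.9$. Compute $\hat\Lambda$ within $1/8$ of $\Lambda$, and accept exactly when every estimate is at least $\hat\Lambda-1/2$. This decides bin packing with bounded error, using $K^{O(1)}$ runs of the learner and $K^{O(1)}$ further time.

Recall that $K=16kV$. In case (a), we obtain $\mathrm{NP}\subseteq\mathrm{BPP}$. In case (b), the table depends only on $(k,V)$ and not on the item sizes. Polynomially many tables thus serve all unary inputs of a given length, and their preprocessing strings form polynomial advice. We obtain $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. In case (c), since $d=k+1$, bin packing with a constant number $k$ of bins is solved in time $V^{o(k)}$. Each case contradicts its assumption.
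\end{proof}

The first corollary compares learners that have the same worst-case guarantee $B$.

\begin{corollary}\label{cor:sqrt}
Let $n=K^p$ for an integer $p\ge18$, and let $B=\lceil8\sqrt{KLn/\alpha}\rceil$ and $\Delta=\gamma=32B/n$. For large $K$:
\begin{enumerate}
\item[(i)] Algorithm \ref{alg} has regret at most $B$ throughout $\Theta(D_{k,V})$ and runs in time $(Kn)^{O(d)}$. For every rigid $I$, its regret in $Q^I$ is at most $K^9L/\alpha^2$ for the binary table, and at most $1$ for the three-valued one.
\item[(ii)] The learners of Theorems \ref{thm:box} and \ref{thm:comp}, in the rigid environments given there, have
\[
R_n\ge\frac{Kn}{1500\,\alpha B}=\Omega\Big(\sqrt{\frac{Kn}{\alpha\ln n}}\Big).
\]
\end{enumerate}
The bound $Kn/(1500\alpha B)$ holds for every schedule with $\sqrt{Kn/\alpha}\le B\le\alpha n/(512K)$ and $\Delta=\gamma=32B/n$.
\end{corollary}

\begin{proof}
(i) For large $K$ we have $1+K(m+1)\le K^9L/\alpha^2\le\sqrt{KLn/\alpha}$. The entries of the table have a common denominator $K^{O(1)}$. Apply \eqref{eq:worst} and Theorems \ref{thm:dp} and \ref{thm:easy}.

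(ii) The stated $B$ lies in the general range for large $K$, so consider any $B$ in that range. Its upper limit gives $\Delta\le u/4$. For $q=q_0-2\alpha\Delta$ we have $q(1-q)\ge\alpha/5$, and so
\[
\kappa\le\frac{(q_0-q)^2}{q(1-q)}\le20\alpha\Delta^2.
\]
Also $\ln(n\gamma/(8B))=\ln4>1$. The lower limit on $B$ gives $B/\gamma=n/32\ge1/(20\alpha\Delta^2)$. Hence $\Lambda\ge1/(20\alpha\Delta^2)\ge2$, and
\[
R_n\ge\frac{7K}{8}\Delta(\Lambda-1)\ge\frac{7K}{320\,\alpha\Delta}\ge\frac{Kn}{1500\,\alpha B}.\qedhere
\]
\end{proof}

Without data, the asymptotically optimal number of pulls of a rival is $\ln n/\kl(q_0,q_0-\alpha\Delta)$ \cite{lr,baudry}. The second corollary shows that efficient learners cannot use the data even to lower this constant.

\begin{corollary}\label{cor:lr}
Consider the binary table. Fix a rational $\epsilon\in(0,1/4)$ and integers $\ell\ge9$ and $p\ge(\ell+2)/\epsilon$. Let $\Delta=K^{-\ell}$, $\gamma=\epsilon\Delta$, $n=K^p$ and $B=\lceil n^\epsilon\rceil$. For large $K$, the learners of Theorems \ref{thm:box} and \ref{thm:comp}, in the rigid environments given there, pull a rival on average at least
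\[
(1-4\epsilon)\,\frac{\ln n}{\kl(q_0,\,q_0-\alpha\Delta)}
\]
times. Algorithm \ref{alg} is $(B,\gamma)$-safe on $\Theta(D_{k,V})$ and, in expectation, pulls all rivals together at most once.
\end{corollary}

\begin{proof}
As $K\to\infty$, we have $q_0\to\alpha/2$ and $\Delta\to0$. Taylor expansion gives $\kappa=\Theta(K^{-2\ell})$ and $\kappa/\kl(q_0,q_0-\alpha\Delta)\to(1+\epsilon)^2$. Since $B/\gamma\ge K^{2\ell+2}$, the minimum in $\Lambda$ is attained by its second term. For large $K$,
\[
\ln\frac{n\gamma}{8B}=(1-\epsilon)\ln n-\ell\ln K-O(1)\ge(1-2\epsilon)\ln n.
\]
The lower bound follows because $(1-2\epsilon)/(1+\epsilon)^2>1-4\epsilon$ and $\Lambda\to\infty$. The right side of \eqref{eq:safe} is $O(K^{\ell+1}\ln K)$, which is below $B$ for large $K$. The last claim is Theorem \ref{thm:easy}.
\end{proof}

\section{Numerical Example}\label{sec:ex}

The hardness result needs many contexts, but the loss from per-arm bounds already appears with two. We illustrate it in the emotion regulation setting of \cite{sdz}, with different numbers. There are two strategies, the UC indicates whether the user is moving, and $\alpha=0.75$. Let $P(C=1)=0.1$, and let the records be as follows.
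\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$P(x,y)$&$Y=0$&$Y=1$\\ \hline
$X=1$&$0.10$&$0.70$\\ \hline
$X=2$&$0.04$&$0.16$\\ \hline
\end{tabular}
\end{center}

In the true model, strategy 1 is given to all moving users and to $7/9$ of the others, and it fails exactly for moving users. Strategy 2 fails with probability $0.2$ in both contexts. Thus $Q_1(0)=0.1$ and $Q_2(0)=0.2$, so $\mu_1=13/15$ and $\mu_2=11/15$.

A second model has the same table. Strategy 2 is given to all moving users and to $1/9$ of the others. It fails with probability $0.4$ for moving users and never otherwise, while strategy 1 fails with probability $1/8$ in both contexts. Here $Q_2(0)=0.04$, so the sharp upper bound on $\mu_2$ exceeds $0.94>\mu_1$.

The environment with failure probabilities $(0.1,0.04)$ therefore lies in $\Theta^\times(D)$. By the argument of Lemma \ref{lem:change}, any learner with regret $n^{o(1)}$ there has, in the true model,
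\[
R_n\ge(1-o(1))\frac{(2/15)\ln n}{\kl(0.2,0.04)}\ge0.75\ln n
\]
for large $n$.

Now suppose $Q'\in\Theta(D)$ has $Q'_1(0)\le0.11$. By \eqref{eq:ratio}, $\pi(1|c)\ge10/11$ for some $c$. Since $\pi(1|0)\le8/9$, this context is $c=1$, and so $\pi(2|1)\le1/11<P(X=2)$. Step 3 of Lemma \ref{lem:rigid} then gives $Q'_2(0)\ge0.9\cdot0.2=0.18$. With $S=\{1\}$, we conclude that $h_2(Q,0.01)\le0.76<\mu_1$.

By Theorem \ref{thm:ucb}, Algorithm \ref{alg} with $\eta=1/300$ has regret at most $1$ in the true model for all $n\ge300$, and regret $O(\ln n)$ in each compatible environment. Trying only the better strategy proves that the other one is worse.

\section{Conclusion}\label{sec:conc}

We showed that a known UC distribution lets online samples of some arms eliminate others. This can reduce the CVaR regret from $\tilde\Omega(\sqrt{Kn/\alpha})$, for any method based on per-arm causal bounds, to at most $1$. The improvement is attainable in time $(Kn)^{O(d)}$. Under standard assumptions, it is attainable neither in time $(Kn)^{o(d)}$ nor in polynomial time after arbitrary preprocessing. The binary results include the risk-neutral case $\alpha=1$.

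Our results assume an exact table, and the computational lower bound concerns the worst rigid instance at polynomial horizons. We did not optimize the factor $K^9$. Whether the same gap occurs for typical tables remains open.

\begin{thebibliography}{99}
\bibitem{ru} R. T. Rockafellar and S. Uryasev, ``Optimization of conditional value-at-risk,'' \emph{Journal of Risk}, 2000.
\bibitem{wks} K. Wang, N. Kallus, and W. Sun, ``Near-minimax-optimal risk-sensitive reinforcement learning with CVaR,'' arXiv:2302.03201.
\bibitem{lr} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Advances in Applied Mathematics}, 1985.
\bibitem{baudry} D. Baudry, R. Gautron, E. Kaufmann, and O.-A. Maillard, ``Optimal Thompson sampling strategies for support-aware CVaR bandits,'' arXiv:2012.05754.
\bibitem{manski} C. F. Manski, ``Nonparametric bounds on treatment effects,'' \emph{American Economic Review}, 1990.
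\bibitem{tp} J. Tian and J. Pearl, ``Probabilities of causation: Bounds and identification,'' \emph{Annals of Mathematics and Artificial Intelligence}, 2000.
\bibitem{lp} A. Li and J. Pearl, ``Bounds on causal effects and application to high dimensional data,'' arXiv:2106.12121.
\bibitem{zb} J. Zhang and E. Bareinboim, ``Transfer learning in multi-armed bandits: A causal approach,'' in \emph{IJCAI}, 2017.
\bibitem{sharma} N. Sharma, S. Basu, K. Shanmugam, and S. Shakkottai, ``Bandits with mean bounds,'' arXiv:2002.08405.
\bibitem{sdz} Y. Shen, J. Dunn, and M. M. Zavlanos, ``Risk-averse multi-armed bandits with unobserved confounders: A case study in emotion regulation in mobile health,'' arXiv:2209.04356.
\bibitem{gyz} X. Gong, W. You, and J. Zhang, ``Efficient transfer learning via causal bounds,'' arXiv:2308.03572.
\bibitem{gl} T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM Journal on Control and Optimization}, 1997.
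\bibitem{lm} T. Lattimore and R. Munos, ``Bounded regret for finite-armed structured bandits,'' arXiv:1411.2919.
\bibitem{vpg} B. P. G. Van Parys and N. Golrezaei, ``Optimal learning for structured bandits,'' arXiv:2007.07302.
\bibitem{tenn} G. Tennenholtz, U. Shalit, S. Mannor, and Y. Efroni, ``Bandits with partially observable confounded data,'' in \emph{UAI}, 2021.
\bibitem{bpds} N. Brukhim, A. Pacchiano, M. Dud\'ik, and R. Schapire, ``On the hardness of bandit learning,'' arXiv:2506.14746.
\bibitem{kp} V. Kosoy and V. Pathak, ``On the computational tractability of robust bandits,'' arXiv:2610.08740.
\bibitem{bn} J. Bruck and M. Naor, ``The hardness of decoding linear codes with preprocessing,'' \emph{IEEE Transactions on Information Theory}, 1990.
\bibitem{ls} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{gj} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
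\bibitem{bdw} K. Bringmann, A. D\"urr, and K. Wegrzycki, ``Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling,'' arXiv:2603.12999.
\end{thebibliography}

\end{document}
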